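\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\End}{\hfill$\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sys}{\mathbb{S}}
\newcommand{\Grid}{\mathbb{G}}
\newcommand{\Tu}{\mathcal{T}^u}
\newcommand{\Tw}{\mathcal{T}^w}
\newcommand{\eps}{\varepsilon}

\title{Which Disturbance Laws Make Disturbance Data Redundant\\ in the Stochastic Fundamental Lemma?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic fundamental lemma is exact, but it needs a record of past disturbances. We ask when knowledge of their law can replace that record. We consider LTI systems of known dimensions with invertible disturbance feedthrough and i.i.d.\ square-integrable vector disturbances. The answer depends on one number $\kappa\in[0,1]$, the least deficit of information dimension of the law over all directions. If $\kappa>0$, a white-noise experiment of length $O(\kappa^{-1}\log(1/\eta))$ determines the input-output map exactly with probability at least $1-\eta$, and with H\"older dependence on Gaussian sensor noise. Neither stability nor parameter bounds are needed. For controllable ARX models and persistently exciting data, this restores the exact lemma. If $\kappa=0$, no feedback experiment of fixed length with sub-Gaussian inputs gives H\"older-robust recovery. For piecewise analytic laws, including finite polynomial chaos expansions, the criterion is geometric and is necessary even without robustness. For compact classes of stable, stably invertible and identifiable systems, we also give nearly matching bounds on the record length at finite accuracy. Our estimators are exhaustive searches.
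\end{abstract}

\section{INTRODUCTION}
By the fundamental lemma of Willems et al.~\cite{Willems05}, one persistently exciting trajectory of a controllable Linear Time Invariant (LTI) system spans all its trajectories of a given length. Pan, Ou and Faulwasser~\cite{Pan23} carried this over to stochastic systems: a Hankel matrix of realizations represents all random-variable trajectories, for Gaussian and non-Gaussian disturbances alike. However, that matrix contains the past disturbances. As these are seldom measured, \cite[Sec.~IV-D]{Pan23} proposes to estimate them with the help of their known distribution. It leaves open how accurate this can be and how measurement noise affects it.

Later work has tried to dispense with the disturbance record. The variant in~\cite{Ou25} removes it from the Hankel matrices, but needs an undisturbed trajectory, which must itself be measured or estimated. Other approaches use residual or data-consistent disturbances~\cite{Pan26,Teutsch26}, estimated Gaussian behaviors~\cite{Sasfi26}, or large data sets~\cite{Kiani26}. They give up exactness on a finite disturbed record.

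In system identification, the value of the noise law is known case by case. The error decays like $T^{-1/2}$ in the record length $T$ for Gaussian noise~\cite{Simchowitz18} and like $T^{-1}$ for uniform noise~\cite{Li24,Zeng25}. Exact recovery is possible under disturbances that are sparse in time~\cite{Feng21,Yalcin23}. For static problems with scalar noise, instance-dependent rates are studied in~\cite{Gupta22,Compton25,Compton26}, and entropy formulas for high-dimensional limits in~\cite{Barbier19}. The idea that information dimension governs exact recovery from linear measurements is due to Wu and Verd\'u~\cite{Wu10}. We know of no criterion that covers dynamical systems and arbitrary vector-valued disturbance laws.

This paper gives such a criterion for systems with invertible disturbance feedthrough and i.i.d.\ square-integrable disturbances of known law. There are three contributions. 1)~A record of fixed length determines the input-output map, with H\"older dependence on sensor noise, if and only if a directional dimension deficit $\kappa$ of the law is positive. Necessity holds for all feedback experiments with sub-Gaussian inputs. If $\kappa>0$, recovery from perfect sensors is exact with high probability, and for controllable ARX models the lemma of~\cite{Pan23} holds without disturbance data. 2)~For piecewise analytic laws, exact recovery is possible if and only if no direction is tangent to all pieces of the law. For a finite Polynomial Chaos Expansion (PCE) this is a rank test. 3)~For compact, stable, stably invertible and identifiable model classes, one ratio of informations gives the record length needed for any accuracy at or below the sensor noise level. This holds up to logarithmic factors and a constant factor in that level.

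Section~\ref{sec:prob} fixes the setting. Section~\ref{sec:exact} treats exact recovery and Section~\ref{sec:rate} finite accuracy. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. The longer proofs are in the appendices.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathrm I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural. Bold letters stack a signal over $k=0,\dots,T-1$, and $\mathcal H_t(\cdot)$ is the Hankel matrix of depth $t$. The scalar $\xi$ and the vector $Z$ are standard Gaussian and independent of everything else.

\section{Problem Statement \& Preliminaries}\label{sec:prob}
\subsection{LTI Systems with Unmeasured Disturbances}
Consider
\begin{subequations}\label{eq:sys}
\begin{align}
x_{k+1}&=Ax_k+Bu_k+Ew_k,\\
y_k&=Cx_k+Du_k+Fw_k,
\end{align}
\end{subequations}
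with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$ and $y_k,w_k\in\R^{n_y}$. The dimensions are known. The unknown parameter $\theta=(A,B,C,D,E,F,x_0)$ ranges over
\[
\Sys\doteq\{\theta\in\R^{n_\theta}:\det F\neq0\}.
\]
We record $u_k$ and $\tilde y_k=y_k+\sigma n_k$, where $\sigma\ge0$ is known and the $n_k$ are independent standard Gaussian vectors. The following assumption holds throughout.

\begin{assumption}[Known disturbance law]\label{ass:law}
The $w_k$ are independent copies of a vector $W$ with known law $\nu$ and $\E|W|^2\le1$. They are independent of the sensor noise.\End
\end{assumption}

The bound $1$ is a normalization. The law need not have a density or independent components. In particular, one may pad $w_k$ with zeros if there are fewer disturbances than outputs and the feedthrough has full column rank.

In the delay variable $\lambda$, the transfer functions of \eqref{eq:sys} are
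\[
[H^u_\theta\;\;H^w_\theta]=[D\;\;F]+\lambda C(I-\lambda A)^{-1}[B\;\;E].
\]
With the associated lower triangular Toeplitz matrices,
\[
\mathbf y=\mathcal O_\theta x_0+\Tu_\theta\mathbf u+\Tw_\theta\mathbf w ,
\]
and $\Tw_\theta$ is invertible. The inverse of $H^w_\theta$ has state matrix $A^\times\doteq A-EF^{-1}C$. The Markov parameters
\[
g(\theta)\doteq(D,\,CB,\,\dots,\,CA^{2n_x-1}B)
\]
determine $H^u_\theta$.

\begin{remark}[ARX models]\label{rem:arx}
After shifting indices, the model used for disturbance estimation in~\cite{Pan23} reads $y_k=\Theta z_k+w_k$. Here $z_k=(x_k,u_k)$, and $x_k$ is a window of past outputs and inputs. This is \eqref{eq:sys} with $F=I$ and nilpotent $A^\times$. We call the model controllable if $(A,B)$ is. On every compact set of controllable models there is a $K$ with
\begin{equation}\label{eq:arx}
|\Theta-\Theta'|\le K|g(\theta)-g(\theta')|.
\end{equation}
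To see this, steer the undisturbed first model from rest to any unit vector $z$ at time $n_x$. The same inputs steer the second model to some $z'$. Both $z-z'$ and $\Theta z-\Theta'z'$ consist of output differences. Hence they, and so $(\Theta-\Theta')z$, are $O(|g(\theta)-g(\theta')|)$.\End
\end{remark}

An \emph{experiment} chooses $u_k$ as a function of $\tilde y_0,\dots,\tilde y_{k-1}$ and an independent random seed. It is \emph{admissible} on a set of systems if $\E\exp(u_{k,i}^2/4)\le2$ for every time $k$, component $i$ and system in the set. This covers every feedback law with $|u_{k,i}|\le1$. It also covers \emph{white noise}, by which we mean i.i.d.\ standard Gaussian inputs. A \emph{rule} is a measurable, possibly randomized map that turns the record into an estimate $\hat g$ or abstains.

\begin{problem}[Law in place of data]
For which $\nu$ does a finite input-output record determine $g(\theta)$ exactly? How long must it be for accuracy $\eps$?\End
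\end{problem}

Any predictor of output distributions yields mean responses and hence $g(\theta)$. Our lower bounds therefore apply to all such predictors. They use only the following systems, in which $w_k$ is replaced by $w_k+vu_{k,1}$.

\begin{definition}[Mixing family]
For $\theta\in\Sys$ and $v\in\R^{n_y}$, let $\theta^{[v]}$ be $\theta$ with $(B,D)$ replaced by $(B+Eve_1^\top,D+Fve_1^\top)$. A mixing family is a set $\{\theta^{[v]}:|v|\le\bar\rho\}$ with $0<\bar\rho\le1$.\End
\end{definition}

Every set of ARX coefficients with non-empty interior gives rise to a mixing family.

\subsection{Primer on Smoothed Entropy}
For $\Sigma\succ0$, let $\mathsf h(\Sigma)$ be the differential entropy of $W+\Sigma^{1/2}Z$ and $J(\Sigma)$ its Fisher information matrix. We use the standard facts that $J$ is continuous and non-increasing in $\Sigma$, and that
\begin{equation}\label{eq:debruijn}
\nabla\mathsf h(\Sigma)=\tfrac12J(\Sigma),\qquad(\Sigma+I)^{-1}\preceq J(\Sigma)\preceq\Sigma^{-1}.
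\end{equation}
The identity is de Bruijn's, see~\cite{Palomar06}, and the lower bound is the Cram\'er--Rao inequality.

\begin{definition}[Directional information and deficit]
For $r\ge0$ and $v\in\R^{n_y}$ let
\begin{gather*}
I_r(v)\doteq\mathrm I(\xi;\,\xi v+W+rZ),\\
\kappa\doteq\liminf_{r\downarrow0}\ \inf_{|v|=1}\frac{I_r(v)}{\log(1/r)}.
\end{gather*}
For $\eps,r\in(0,1]$ let $\Lambda(\rho)\doteq\log(e+\rho/r)$ and
\[
\Gamma(\eps,r)\doteq\sup_{\eps\le|v|\le1}\frac{\Lambda(|v|)}{I_r(v)}.\tag*{$\square$}
\]
\end{definition}

If $W$ were measured, a unit signal would carry about $\log(1/r)$ nats. Thus $\kappa$ is the fraction that survives, in the worst direction, when $W$ is not measured.

For $r>0$ we have $I_r(v)=\mathsf h(r^2I+vv^\top)-\mathsf h(r^2I)$, so that
\begin{equation}\label{eq:int}
I_r(cv)=\tfrac12\int_0^{c^2}v^\top J(r^2I+svv^\top)v\,\mathrm ds .
\end{equation}
The integrand is positive, non-increasing and at most $|v|^2/(r^2+s|v|^2)$. Hence, for $v\ne0$ and $c\ge1$,
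\begin{gather}
0<I_r(v)\le\tfrac12\log(1+|v|^2/r^2),\label{eq:cap}\\
I_r(v)\le I_r(cv)\le\min\{c^2I_r(v),\ I_r(v)+\log c\}.\label{eq:scale}
\end{gather}
It follows that $\kappa\in[0,1]$ and $1\le\Gamma<\infty$. Since $I_r\uparrow I_0$ as $r\downarrow0$, \eqref{eq:scale} also holds for $r=0$.

\section{Exact Representations without Disturbance Data}\label{sec:exact}
\subsection{Testing a Candidate Against a Rival}
The residuals of the true system are independent of the input. For a wrong candidate, we isolate a scalar Gaussian signal that passes from the input into the residuals. Let $d\doteq3n_x+1$ and $\Sys_R\doteq\{\theta\in\Sys:|\theta|\le R,\ \|F^{-1}\|\le R\}$.

\begin{lemma}[Finitely supported probes]\label{lem:probe}
For each ordered pair $\theta,\theta'\in\Sys$ there is an input sequence $a$ of length $d$ with $|a|=1$ such that
\[
v(\theta,\theta')\doteq(H^w_\theta)^{-1}(H^u_\theta-H^u_{\theta'})\,a
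\]
vanishes after its first $d$ samples. If $\theta,\theta'\in\Sys_R$ and $R\ge2$, then
\begin{equation}\label{eq:probe}
|g(\theta)-g(\theta')|\le R^{K}\,|v(\theta,\theta')|,
\end{equation}
where $K$ depends only on the dimensions.\End
\end{lemma}
\begin{proof}
Let $q(\lambda)=\det(I-\lambda A^\times)\det(I-\lambda A)\det(I-\lambda A')$, and let $|q|$ be the norm of its coefficient vector. By Cramer's rule, $\Delta=q\,(H^w_\theta)^{-1}(H^u_\theta-H^u_{\theta'})$ is a matrix polynomial of degree at most $3n_x$. Let its $i$-th column have the largest coefficient norm, and take $a=qe_i/|q|$. We have $H^u_\theta-H^u_{\theta'}=(H^w_\theta/q)\Delta$ and $q(0)=1$. Both $|q|$ and the first $2n_x+1$ coefficients of $H^w_\theta/q$ are bounded by polynomials in $R$. This gives \eqref{eq:probe}.
\end{proof}

Apply white noise for $T=nd$ steps and cut time into $n$ blocks of length $d$. Fix $r\in(0,1]$. For a candidate $\theta$ with $\sigma\|(\Tw_\theta)^{-1}\|\le r$, form the residual
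\[
\mathbf X=(\Tw_\theta)^{-1}(\tilde{\mathbf y}-\mathcal O_\theta x_0-\Tu_\theta\mathbf u)+\mathbf e .
\]
Here $\mathbf e$ is artificial centered Gaussian noise with covariance $r^2I-\sigma^2(\Tw_\theta)^{-1}(\Tw_\theta)^{-\top}$. If $\theta$ is the true system, the blocks $X_1,\dots,X_n$ of $\mathbf X$ are i.i.d.\ and independent of $\mathbf u$. Their density $f$ is that of $d$ independent copies of $W+rZ$.

For a rival $\theta'$, take $a$ and $v\in\R^{n_yd}$ from Lemma~\ref{lem:probe}. Let $\xi_j$ be the inner product of $a$ with the $j$-th input block, and set
\begin{equation}\label{eq:L}
L\doteq\prod_{j=1}^n\frac{f(X_j)}{f_v(X_j+\xi_jv)},\qquad f_v(x)\doteq\E f(x-\xi v).
\end{equation}
Given $\eps\in(0,1]$ and $\beta\ge1$, put
\[
\omega(v)\doteq\begin{cases}\exp\big(-\beta\Lambda(\min\{|v|,1\})\big),&|v|\ge\eps,\\0,&|v|<\eps.\end{cases}
\]
We write $\omega(\theta,\theta')$ for $\omega(v(\theta,\theta'))$. In a finite set $\Grid$ of candidates, we \emph{accept} $\theta$ if $\omega L\ge1$ for every rival in $\Grid$ with $|v|\ge\eps$.

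The difficulty is that the true system must beat all rivals at once. If $\nu$ mixes an atom and a density equally, the atom is missed with probability $2^{-T}$, however small $r$ is. A union bound over ever finer grids is then useless. The next lemma confines such failures to one event that does not depend on $v$.

\begin{lemma}[One event for all directions]\label{lem:key}
Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$, and let $\eta\in(0,\frac12]$. There is a $K_0$, depending only on $n_y$ and $d$, with the following property. If
\begin{equation}\label{eq:n}
n\ge K_0\,\Gamma(\eps,r)\Big[\beta+\log\frac1\eta+\log\log\frac{e\Lambda(1)}{\Lambda(\eps)}\Big],
\end{equation}
then there is an event $\mathcal E$ with $\PP[\mathcal E]\ge1-\eta$, determined by the $X_j$ and auxiliary randomness, such that
\[
\PP\big[\mathcal E\cap\{\omega(v)L<1\}\big]\le\omega(v)
\]
whenever $|v|\ge\eps$ and the $\xi_j$ are i.i.d.\ standard Gaussian and independent of those variables.\End
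\end{lemma}
The proof is in Appendix~A.

\begin{proposition}[Validity and power]\label{pro:test}
Let the data come from $\theta^\circ\in\Grid$.
\begin{itemize}
\item[1)] For every fixed sequence $\mathbf w$, the probability of accepting some $\theta$ with $|v(\theta,\theta^\circ)|\ge\eps$ is at most $\sum_{\theta\in\Grid}\omega(\theta,\theta^\circ)$.
\item[2)] Under Assumption~\ref{ass:law} and \eqref{eq:n}, the probability of rejecting $\theta^\circ$ is at most $\eta+\sum_{\theta'\in\Grid}\omega(\theta^\circ,\theta')$.\End
\end{itemize}
\end{proposition}
\begin{proof}
\textit{Part 1):} Consider the pair $(\theta,\theta^\circ)$. Write $\mathbf u=\mathbf u^\perp+\sum_j\xi_ja^{(j)}$, where $a^{(j)}$ is $a$ placed in block $j$. The $\xi_j$ are i.i.d.\ standard Gaussian and independent of $\mathbf u^\perp$. The residual depends on $\mathbf u$ only through $(\Tw_\theta)^{-1}(\Tu_{\theta^\circ}-\Tu_\theta)\mathbf u$. By Lemma~\ref{lem:probe}, $X_j=X_j'-\xi_jv$, where the family $(X'_j)$ is independent of the family $(\xi_j)$. So $L=\prod_jf(X_j'-\xi_jv)/f_v(X_j')$ has mean one. Apply Markov's inequality and sum over $\theta$.

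\textit{Part 2):} Sum the bound of Lemma~\ref{lem:key} over the rivals.
\end{proof}

For systems outside $\Grid$ we use the following bound. Under white noise and for $\sigma>0$, conditioning on $(\mathbf u,\mathbf w)$ shows that the laws of the record under $\theta$ and $\theta^\circ$ have total variation distance at most
\begin{equation}\label{eq:tv}
\E|\mathbf y_\theta-\mathbf y_{\theta^\circ}|/\sigma .
\end{equation}

The same directional information limits every admissible experiment.

\begin{lemma}[Lower bound under feedback]\label{lem:fano}
Consider a mixing family around $\theta$, and let $r\ge0$ satisfy $r\|\Tw_\theta\|\le\sigma$. Suppose that an admissible experiment of length $T$ and a rule achieve error at most $\eps>0$ with probability at least $3/4$ on the family. Then, for every $\eps'\ge\|F^{-1}\|\eps$,
\[
T\ge\frac{\log(|v|/\eps')}{44\,I_r(v)}\quad\text{whenever }4\eps'\le|v|\le\bar\rho.\tag*{$\square$}
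\]
\end{lemma}
The proof is in Appendix~B.

\subsection{Fundamental Lemma from Input-Output Data}
\begin{theorem}[Exact recovery]\label{thm:main}
There is a $K$, depending only on $(n_x,n_u,n_y)$, such that the following holds under Assumption~\ref{ass:law}. In 1) and 2), let $\kappa>0$ and $\eta\in(0,\frac12]$, and apply white noise for
\[
T\ge K\kappa^{-1}\log(1/\eta)
\]
steps.
\begin{itemize}
\item[1)] For $\sigma=0$ there is a rule that returns exactly $g(\theta)$ with probability at least $1-\eta$, for every $\theta\in\Sys$. For every $\theta\in\Sys$ and every fixed sequence $\mathbf w$, it returns a wrong value with probability zero.
\item[2)] There are rules, indexed by $\sigma>0$, such that for each compact $\mathcal K\subset\Sys$ and all sufficiently small $\sigma$,
\[
\inf_{\theta\in\mathcal K}\PP_\theta\big[|\hat g-g(\theta)|\le\sigma^{\kappa/6}\big]\ge1-\eta .
\]
\item[3)] Conversely, fix a length $T$, an $\alpha>0$ and a mixing family. Suppose that for all sufficiently small $\sigma>0$ some admissible experiment and rule achieve error at most $\sigma^\alpha$ with probability at least $3/4$ on the family. Then $\kappa\ge\alpha/(44T)>0$.\End
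\end{itemize}
\end{theorem}
\begin{proof}
We begin with \textit{Part 2)}, discarding any incomplete block. Set
\begin{gather*}
r=\sqrt\sigma,\quad\eps=r^{\kappa/2},\quad R=\log(1/r),\\
\Grid=r^4\mathbb Z^{n_\theta}\cap\Sys_R,\quad\beta=10n_\theta+2 .
\end{gather*}
All claims below are for small $r$. For $\eps\le|v|\le1$, \eqref{eq:scale} gives
\[
I_r(v)\ge I_r(v/|v|)-\log(1/\eps)\ge(\kappa/2-o(1))\log(1/r).
\]
Thus $\Gamma(\eps,r)\le3/\kappa$. Moreover, $\Lambda(\eps)\ge\frac12\log(1/r)$ and $\Lambda(1)\le3\Lambda(\eps)$. So \eqref{eq:n} holds, with $\eta/2$ in place of $\eta$, for a suitable $K$.

Since $T$ is fixed, $\|(\Tw_\theta)^{-1}\|$ is bounded on $\Sys_R$ by a polynomial in $R$. Hence it is at most $1/r$, and all residuals are defined. We have $|\Grid|\le r^{-5n_\theta}$ and $\omega\le r^{5n_\theta+1}$, so both sums in Proposition~\ref{pro:test} are at most $r$.

The rule returns $g(\hat\theta)$ for the first accepted $\hat\theta\in\Grid$, and abstains if there is none. Each $\theta\in\mathcal K$ has a $\theta^\circ\in\Grid$ at distance $O(r^4)$. By \eqref{eq:tv}, replacing $\theta$ by $\theta^\circ$ changes probabilities by $O(r^2)$. If $|v(\hat\theta,\theta^\circ)|<\eps$, then \eqref{eq:probe} gives
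\[
|g(\hat\theta)-g(\theta)|\le R^{O(1)}r^{\kappa/2}+O(r^4)\le r^{\kappa/3}.
\]
Proposition~\ref{pro:test} now yields
\begin{subequations}
\begin{align}
\PP_\theta[\text{answer with error}>r^{\kappa/3}]&\le2r,\label{eq:wrong}\\
\PP_\theta[\text{no answer}]&\le\eta/2+2r.\label{eq:abstain}
\end{align}
\end{subequations}
This proves Part 2). The argument for \eqref{eq:wrong} also applies to any fixed $\mathbf w$, for $r$ below a threshold that depends on $\mathbf w$.

\textit{Part 1):} For $r_i=2^{-i}$ and all large $i$, add artificial sensor noise of level $r_i^2$ to the same record and run the rule above. If there are infinitely many answers and they converge, return their limit. Otherwise abstain. By \eqref{eq:wrong} and the Borel--Cantelli lemma, almost surely only finitely many answers have error above $r_i^{\kappa/3}$. So whenever there are infinitely many answers, they converge to $g(\theta)$ almost surely. By \eqref{eq:abstain} and Fatou's lemma, there are infinitely many with probability at least $1-\eta/2$.

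\textit{Part 3):} Apply Lemma~\ref{lem:fano} with $r=\sigma/\|\Tw_\theta\|$, $\eps'=\|F^{-1}\|\sigma^\alpha$ and $|v|=\bar\rho$. By \eqref{eq:scale}, $44T\inf_{|v|=1}I_r(v)\ge(\alpha-o(1))\log(1/r)$ as $r\downarrow0$.
\end{proof}

\begin{corollary}[Fundamental lemma without disturbance data]\label{cor:fl}
Consider Part 1) of Theorem~\ref{thm:main} with $(A,[B\;E])$ controllable. Let $\theta$ lie in a known class on which $g(\theta)$ determines $H^w_\theta$, such as the controllable ARX models. Whenever the rule answers, one can compute
\[
\hat{\mathbf w}\doteq(\Tw_\theta)^{-1}(\mathbf y-\Tu_\theta\mathbf u)
\]
from the record, up to an event of probability zero. Suppose that $(\mathbf u,\hat{\mathbf w})$ is persistently exciting of order $n_x+t$. Then a square-integrable $(U,W,Y)_{[0,t-1]}$ is a trajectory of \eqref{eq:sys}, for some initial state, if and only if
\[
\begin{bmatrix}\mathcal H_t(\mathbf u)\\\mathcal H_t(\hat{\mathbf w})\\\mathcal H_t(\mathbf y)\end{bmatrix}G=\begin{bmatrix}U_{[0,t-1]}\\W_{[0,t-1]}\\Y_{[0,t-1]}\end{bmatrix}
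\]
for a square-integrable random vector $G$.\End
\end{corollary}
\begin{proof}
The triple $(\mathbf u,\hat{\mathbf w},\mathbf y)$ is the trajectory of the true system that starts at $x_0=0$ and is driven by $(\mathbf u,\hat{\mathbf w})$. By~\cite{Willems05}, the columns of the stacked Hankel matrix span the space of trajectories of length $t$. This gives the ``if'' part. For the other part, apply the pseudoinverse of that matrix to the right-hand side.
\end{proof}

This is the conclusion of \cite[Lemma~4, Part~1]{Pan23}, obtained from inputs and outputs alone. The excitation condition can be checked on the data. For ARX models, $\hat w_k=w_k$ after the initial window.

\subsection{A Geometric Criterion}
\begin{definition}[Piecewise analytic law]
We call $\nu$ piecewise analytic if it is a countable sum of measures $\nu_i$, each absolutely continuous with respect to the volume on a connected, embedded, real-analytic submanifold $\mathcal M_i\subseteq\R^{n_y}$. Points and open sets are allowed. Let $\mathcal V_i$ be the subspace of vectors tangent to $\mathcal M_i$ at every point, and put
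\[
\pi\doteq\min_{|v|=1}\ \sum_{i:\,v\notin\mathcal V_i}\nu_i(\R^{n_y}).\tag*{$\square$}
\]
\end{definition}

The minimum exists by lower semicontinuity. The class contains all laws with a density, all discrete laws, and their mixtures.

\begin{theorem}[Geometric dichotomy]\label{thm:geo}
Let $\nu$ be piecewise analytic and $\sigma=0$.
\begin{itemize}
\item[1)] We have $\kappa\ge\pi$. So if $\pi>0$, a record of length $K\pi^{-1}\log(1/\eta)$ suffices in Theorem~\ref{thm:main}.
\item[2)] Take any experiment of length $T$, admissible or not, and any rule. Every mixing family contains a $\theta$ with
\[
\PP_\theta[\hat g=g(\theta)]\le1-(1-\pi)^T.\tag*{$\square$}
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~C. Thus exact recovery is possible if and only if $\pi>0$. For $0<\pi\le\frac12$ and fixed dimensions, the order $\pi^{-1}\log(1/\eta)$ is optimal.

\begin{corollary}[Rank test for finite PCEs]\label{cor:pce}
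Let $W=\phi(\chi)$, where $\phi$ is polynomial and $\chi$ has a density. If appending any constant column $v\ne0$ to the Jacobian $\mathrm D\phi$ raises its generic rank, then $\pi=\kappa=1$. Otherwise $\pi=0$, and exact recovery is impossible.\End
\end{corollary}
\begin{proof}
Off a null set, $\mathrm D\phi$ has its generic rank. By the constant rank theorem, the remaining set is covered by countably many open sets on which $\phi$ is a submersion onto a connected analytic manifold $\mathcal M_i$. Submersions preserve absolute continuity, so $\nu$ is piecewise analytic. We have $v\in\mathcal V_i$ if and only if $[\mathrm D\phi\;\;v]$ and $\mathrm D\phi$ have equal rank on the corresponding open set. Since minors are polynomials, this is equivalent to equality of the generic ranks, whatever $i$ is.
\end{proof}

\subsection{Discussion}
In Part 1) of Theorem~\ref{thm:main}, the law $\nu$ is needed only to obtain an answer. If it is misspecified, the rule may abstain. It still does not err, as long as the disturbances are independent of the input.

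\begin{remark}[Origin of the tools]
The logarithm of \eqref{eq:L} is Shannon's information density~\cite{Shannon57}, and estimation by pairwise tests on a net goes back to Le Cam and Birg\'e~\cite{Birge83}. Appendix~A combines time reversal~\cite{Follmer85} with a Hellinger-process estimate~\cite{Jacod03}. Its adapted covariance flow is in the spirit of stochastic localization~\cite{Eldan20}. What we add is the reduction of the dynamics to a memoryless channel in Lemma~\ref{lem:probe}, and the uniformity over directions in Lemma~\ref{lem:key}.\End
\end{remark}

\begin{remark}[Limits of the results]
The exact rule is a limit of grid searches on real-valued data, so it is an existence result. The converse in Theorem~\ref{thm:main} concerns H\"older-robust recovery. Outside the piecewise analytic class, we do not claim that $\kappa=0$ excludes exact rules that lack this robustness.\End
\end{remark}

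The hypothesis on $H^w_\theta$ in Corollary~\ref{cor:fl} cannot simply be dropped.

\begin{example}
Let $y_k=u_k+Fw_k$ with unknown $F>0$ and $\nu=\frac12\delta_0+\frac12\mathcal N(0,1)$. Then $\pi=\frac12$, so the input-output map can be recovered exactly. However, the laws of the record for different $F$ are mutually absolutely continuous. Any rule therefore finds the exact output variance with positive probability for at most countably many $F$.\End
\end{example}

\section{Record Length at Finite Accuracy}\label{sec:rate}
The same tests are nearly optimal when exactness is out of reach. We now need bounds that are uniform in $T$.

\begin{assumption}[Regular model class]\label{ass:class}
The set $\mathcal K\subset\Sys$ is known, compact and contains a mixing family. On $\mathcal K$, the matrices $A$ and $A^\times$ are Schur stable, and $|\theta-\theta'|$ is at most a constant times $|g(\theta)-g(\theta')|$.\End
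\end{assumption}

By \eqref{eq:arx}, this holds for compact sets of stable controllable ARX models with non-empty interior and a known initial window. Let $T^\star(\eps,\sigma)$ be the least length for which an admissible experiment and a rule achieve error at most $\eps$ with probability at least $3/4$ on $\mathcal K$. It is non-decreasing in $\sigma$, since noise can be added artificially.

\begin{theorem}[Record length for every law]\label{thm:rate}
Let Assumptions~\ref{ass:law} and~\ref{ass:class} hold. There is a $K$, depending on $\mathcal K$ but not on $\nu$, such that for $0<\eps\le r\le1/K$ and $\Gamma=\Gamma(\eps,r)$,
\begin{align*}
T^\star(\eps,Kr)&\ge\Gamma/K,\\
T^\star(\eps,r/K)&\le K\,\Gamma\big[\log\Gamma+\log\log\log(1/r)\big].
\end{align*}
The upper bound is attained with white noise.\End
\end{theorem}
The proof is in Appendix~D.

\section{Examples}\label{sec:ex}
All laws below are scaled to meet Assumption~\ref{ass:law}.

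\subsection{Scalar Disturbances}
Let $\overline{\dim}\,\nu$ be the upper R\'enyi information dimension. It equals $\limsup_{r\downarrow0}\mathrm I(W;W+rZ)/\log(1/r)$, see~\cite{Wu15}. Since $I_r(1)+\mathrm I(W;W+rZ)=\log(1/r)+O(1)$, we obtain
\[
\kappa=1-\overline{\dim}\,\nu .
\]
So exact recovery holds for the Cantor distribution. It also holds for any law with an atom, of any mass and at any location, such as a clipped Gaussian. Singularity alone does not give $\kappa>0$. For instance, independent binary digits whose biases tend to zero but are not square-summable define a singular law of dimension one.

Next consider the laws in \cite[Table~I]{Pan23}, all of which have $\pi=0$. For a Beta or Gamma law whose smallest shape parameter is $\alpha<2$, we have $J(\rho^2)\asymp\rho^{\alpha-2}$ for $\rho\le2$. For the upper bound, cut the density off smoothly at distance $\rho$ from the endpoints and use convexity of Fisher information. The removed mass is $O(\rho^\alpha)$, and the remainder contributes $O(1+\int_\rho^2x^{\alpha-3}\mathrm dx)$. For the lower bound, place the endpoint of shape $\alpha$ at $0$, with the support to its right. The smoothed density $\varphi$ satisfies $\varphi(0)^2\le J(\rho^2)\int_{-\infty}^0\varphi$ by the Cauchy--Schwarz inequality. Here $\varphi(0)\asymp\rho^{\alpha-1}$, and the integral is $O(\rho^\alpha)$.

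By \eqref{eq:int}, $I_r(v)\asymp v^2\max\{r,|v|\}^{\alpha-2}$ for $r,|v|\le1$. Hence
\[
\Gamma(\eps,r)\asymp r^{2-\alpha}\eps^{-2}\quad\text{for }\eps\le r.
\]
The uniform law has $\alpha=1$, and the Gaussian law obeys the same formulas with $\alpha=2$. For perfect sensors and under Assumption~\ref{ass:class}, Lemma~\ref{lem:fano} with $r=0$ and Theorem~\ref{thm:rate} with $r=\eps$ give $T^\star(\eps,0)\asymp\eps^{-\alpha}$ up to a factor $\log(1/\eps)$. For $\alpha\in\{1,2\}$, these are the exponents known from~\cite{Simchowitz18,Li24,Zeng25}.

\subsection{Vector Disturbances}
Here dimension alone does not decide. Let $\chi$ be standard Gaussian and consider the Hermite expansions
\[
W=(\chi,\ \chi)^\top\quad\text{and}\quad W=(\chi,\ \chi^2-1)^\top .
\]
Both have dimension one, and all their components have densities. By Corollary~\ref{cor:pce}, exact recovery is impossible for the first law. For the second, $\kappa=1$, and $O(\log(1/\eta))$ samples suffice. The second disturbance is almost surely nonzero at every time, so results on sparse disturbances do not apply to it.

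\section{Conclusions and Outlook}\label{sec:concl}
For systems with invertible disturbance feedthrough and a known i.i.d.\ law, a record of fixed length determines the input-output map exactly and robustly if and only if $\kappa>0$. For controllable ARX models, the stochastic fundamental lemma then needs no disturbance measurements. At finite accuracy and on regular model classes, the ratio $\Gamma$ gives the price of not measuring them.

Three questions remain: 1) which laws admit rules with running time polynomial in the dimensions, 2) what replaces $\kappa$ when there are more disturbances than outputs, and 3) when an unstructured $H^w_\theta$ can be recovered exactly.

\section*{Appendices}
\subsection*{A. Proof of Lemma~\ref{lem:key}}
Write $\Gamma=\Gamma(\eps,r)$. We smooth the law along one path of covariances that serves all directions.

\textit{Step 1: The covariance flow.} Let $\Sigma_t$ solve
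\[
\dot\Sigma_t=J(\Sigma_t)^{-1},\qquad\Sigma_0=r^2I .
\]
The right-hand side is continuous and lies between $\Sigma_t$ and $\Sigma_t+I$. So a solution exists for all $t\ge0$, and we fix one. By \eqref{eq:debruijn}, $\mathsf h(\Sigma_t)-\mathsf h(\Sigma_0)=n_yt/2$.

Define $\rho_i$ by $\Lambda(\rho_i)=2^i\Lambda(\eps)$, for those $i=0,\dots,i_*$ with $\rho_i\le1$. Set $t_i=\Lambda(\rho_i)/(n_y\Gamma)$. We claim that
\begin{equation}\label{eq:flow}
\Sigma_{t_i}\preceq(r^2+\rho_i^2)I .
\end{equation}
Otherwise there is a $v\in\R^{n_y}$ with $|v|=\rho_i$ and $r^2I+vv^\top\preceq\Sigma_{t_i}$. Then $I_r(v)\le n_yt_i/2=\Lambda(\rho_i)/(2\Gamma)$, which contradicts the definition of $\Gamma$.

For blocks, write $\bar\Sigma_t=I_d\otimes\Sigma_t$ and $\bar J_t=I_d\otimes J(\Sigma_t)$. Let $X$ have density $f$. Let $N$ be an independent, continuous, centered Gaussian process with independent increments and covariance $\bar\Sigma_t-\bar\Sigma_0$. Put $Y_t=X+N_t$, and let $S_t$ be the gradient of the log-density of $Y_t$, evaluated at $Y_t$. Then $\E S_tS_t^\top=\bar J_t$.

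\textit{Step 2: An exponential inequality.} Fix $t=t_i$ and $v\in\R^{n_yd}$ with $|v|\ge\rho_i$. We show that
\begin{equation}\label{eq:hell}
\E\bigg[\sqrt{\frac{f_v(X+\xi v)}{f(X)}}\;e^{V/16}\bigg]\le1,\quad V\doteq\int_0^t\frac{(v^\top S_\tau)^2}{v^\top\bar J_\tau v}\,\mathrm d\tau .
\end{equation}
Let $s(\tau)=\int_0^\tau(v^\top\bar J_{\tau'}v)^{-1}\mathrm d\tau'$. The Cauchy--Schwarz inequality gives $\bar J^{-1}\succeq vv^\top/(v^\top\bar Jv)$. Hence $s(t)vv^\top\preceq\bar\Sigma_t-\bar\Sigma_0$, and \eqref{eq:flow} gives $s(t)\le1$.

Realize $\xi=\Xi_1$ for a standard Brownian motion $\Xi$ independent of $(X,N)$. Define
\[
M_\tau=\int_0^\tau\frac{v^\top\bar J\,\mathrm dN}{v^\top\bar Jv}+\Xi_{s(\tau)},\qquad0\le\tau\le t.
\]
This Gaussian process has independent increments and quadratic variation $2s(\tau)$. We let $\tau$ decrease from $t$ to $0$, and we use the filtration $\mathcal G_\tau$ generated by $Y_{\tau'}$ and $M_t-M_{\tau'}$ for $\tau'\in[\tau,t]$.

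Define an equivalent probability measure by $\mathrm d\QQ/\mathrm d\PP=f_v(X+\xi v)/f(X)$. Under $\QQ$, the pair $(N,\Xi)$ keeps its law and is independent of $X'=X+\xi v$. We have $Y_{\tau'}=X'+N_{\tau'}-\xi v$. For $\tau''\le\tau'\le t$,
\[
\mathrm{Cov}(N_{\tau'}-\xi v,\,M_{\tau''})=s(\tau'')v-s(\tau'')v=0,
\]
where we used $s\le1$. So under $\QQ$ the path of $M$ on $[0,\tau]$ is independent of $\mathcal G_\tau$. Consequently, $M_t-M_\tau$ is a $\QQ$-martingale in reversed time.

Under $\PP$, the process $\Xi$ is independent of $Y$. For $\tau''\le\tau$, differentiating the Gaussian convolution gives
\begin{align*}
\E[Y_\tau-Y_{\tau''}\mid\mathcal G_\tau]&=-(\bar\Sigma_\tau-\bar\Sigma_{\tau''})S_\tau,\\
\E[S_{\tau''}\mid\mathcal G_\tau]&=S_\tau .
\end{align*}
Thus $Y_t-Y_\tau+\int_\tau^t\bar J^{-1}S\,\mathrm d\tau'$ is a $\PP$-martingale in reversed time. Integrating the deterministic weight $v^\top\bar J/(v^\top\bar Jv)$ against it shows that $M_t-M_\tau+\int_\tau^tv^\top S\,\mathrm ds$ is one too.

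Let $U$ be the reversed-time It\^o integral of $v^\top S_\tau$ against $M_t-M_\tau$. It is the same under both measures. Then $U$ under $\QQ$, and $U+V$ under $\PP$, are terminal values of continuous local martingales with quadratic variation $2V$. Their stochastic exponentials are supermartingales, so
\[
\E_\QQ\,e^{-U/4-V/16}\le1,\qquad\E_\PP\,e^{(U+V)/4-V/16}\le1 .
\]
The product of the two integrands is $e^{V/8}$. The Cauchy--Schwarz inequality now gives \eqref{eq:hell}.

\textit{Step 3: The event $\mathcal E$.} Let $\gamma_\tau=\mathrm{tr}\big(\Sigma_\tau^{-1}J(\Sigma_\tau)^{-1}\big)$. This is the derivative of $\log\det\Sigma_\tau$, and $\bar\Sigma_\tau^{-1}\preceq\gamma_\tau\bar J_\tau$. By \eqref{eq:flow},
\[
\int_0^{t_i}\gamma_\tau\,\mathrm d\tau\le2n_y\Lambda(\rho_i)=2n_y^2\Gamma t_i .
\]
Call $\tau$ \emph{regular} if $\gamma_\tau\le4n_y^2\Gamma$. Regular times fill at least half of each interval $[0,t_i]$.

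The log-density $\ell$ of $Y_\tau$ satisfies $\nabla^2\ell\succeq-\bar\Sigma_\tau^{-1}$, as for every Gaussian convolution. Its derivatives, evaluated at $Y_\tau$, are polynomials in conditional moments of a Gaussian vector, so they have moments of all orders. Integration by parts therefore gives, for every vector $b$,
\begin{align*}
\E(b^\top S_\tau)^4&=-3\,\E\big[(b^\top S_\tau)^2\,b^\top\nabla^2\ell(Y_\tau)\,b\big]\\
&\le3\gamma_\tau\,(b^\top\bar J_\tau b)^2 .
\end{align*}

We use the following case of \cite[Thm.~1.1]{Oliveira16}. Let $S_1,\dots,S_n$ be i.i.d.\ in $\R^m$ with second moment matrix $\bar J$, and let $\E(b^\top S_1)^4\le\mu(b^\top\bar Jb)^2$ for all $b$. If $n\ge K_1\mu\,(m+\log(2/\delta))$, where $K_1$ is an absolute constant, then
\begin{equation}\label{eq:emp}
\textstyle\sum_{j=1}^nS_jS_j^\top\succeq\frac n2\bar J
\end{equation}
with probability at least $1-\delta$.

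Attach an independent copy of $N$ to each $X_j$, and take $\delta=\eta/(4(i_*+1))$. Note that $i_*+1\le2\log(e\Lambda(1)/\Lambda(\eps))$. For large $K_0$, condition \eqref{eq:n} ensures that at each regular time the $n$ scores violate \eqref{eq:emp} with probability at most $\delta$. By Fubini's theorem and Markov's inequality, the violating regular times in $[0,t_i]$ have measure above $t_i/4$ with probability at most $4\delta$.

Let $\mathcal E$ be the event that this happens for no $i$. Then $\PP[\mathcal E]\ge1-\eta$. On $\mathcal E$, \eqref{eq:emp} holds on at least a quarter of every $[0,t_i]$.

\textit{Step 4: Conclusion.} Given $|v|\ge\eps$, put $\rho=\min\{|v|,1\}$ and choose the largest $i$ with $\rho_i\le\rho$. Then $\Lambda(\rho_i)\ge\Lambda(\rho)/2$. Let $V_j$ be the integral in \eqref{eq:hell} for block $j$. On $\mathcal E$,
\[
\sum_jV_j\ge\frac{nt_i}{8}\ge\frac{n\Lambda(\rho)}{16n_y\Gamma}.
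\]
By independence and \eqref{eq:hell}, $\E[L^{-1/2}\exp(\sum_jV_j/16)]\le1$. Markov's inequality gives
\[
\PP\big[\mathcal E\cap\{\omega L<1\}\big]\le\exp\Big(\frac{\beta\Lambda(\rho)}2-\frac{n\Lambda(\rho)}{256n_y\Gamma}\Big).
\]
This is at most $\omega(v)$ once $n\ge384n_y\Gamma\beta$.\End

\subsection*{B. Proof of Lemma~\ref{lem:fano}}
We first show that a scalar $\zeta$ with $\E e^{\zeta^2/4}\le2$, independent of $X=W+rZ$, satisfies
\begin{equation}\label{eq:gauss}
\mathrm I(\zeta;\zeta v+X)\le11\,I_r(v).
\end{equation}
Replacing $\zeta$ by $\zeta+\xi$ does not decrease the left-hand side, as conditioning on $\xi$ shows. Since $(x-\zeta)^2/2+\zeta^2/4\ge x^2/6$, the density of $\zeta+\xi$ is at most $2\sqrt3$ times that of $\mathcal N(0,3)$. Mutual information is nonnegative and concave in the input law. So the left-hand side is at most $2\sqrt3\,I_r(\sqrt3v)\le6\sqrt3\,I_r(v)$, by \eqref{eq:scale}.

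Now let the system be $\theta^{[sv]}$, with $s$ uniform on $[-1,1]$. The residual $\mathbf a=(\Tw_\theta)^{-1}(\tilde{\mathbf y}-\mathcal O_\theta x_0-\Tu_\theta\mathbf u)$ is a causal and causally invertible function of the record, and
\begin{equation}\label{eq:res}
a_k=su_{k,1}v+w_k+\sigma\big((\Tw_\theta)^{-1}\mathbf n\big)_k .
\end{equation}
As $r\|\Tw_\theta\|\le\sigma$, the last term can be realized as $rZ_k+n_k'$. Here the $Z_k$ are i.i.d.\ standard Gaussian and $\mathbf n'$ is an independent Gaussian vector.

Reveal $\mathbf n'$ and the seed. The observations become $\zeta_kv+w_k+rZ_k$ with $\zeta_k=su_{k,1}$. The noise $w_k+rZ_k$ is independent of $s$, of the revealed variables and of earlier observations. Admissibility gives $\E e^{\zeta_k^2/4}\le2$. By the chain rule and \eqref{eq:gauss}, the record carries at most $11TI_r(v)$ nats about $s$.

On the other hand, $|g(\theta^{[sv]})-g(\theta^{[s'v]})|\ge|s-s'|\,|v|/\|F^{-1}\|$. So any fixed estimate is $\eps$-accurate for a set of $s$ of prior mass at most $\eps'/|v|\le\frac14$. By Fano's inequality, the information is at least $\frac34\log(|v|/\eps')-\log2\ge\frac14\log(|v|/\eps')$.\End

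\subsection*{C. Proof of Theorem~\ref{thm:geo}}
\textit{Part 1):} Assume $\pi>0$ and fix $\delta\in(0,\pi)$. Choose $r_j\downarrow0$ and unit vectors $v_j\to v$ with $I_{r_j}(v_j)/\log(1/r_j)\to\kappa$.

If $v\notin\mathcal V_i$, the points at which $v$ is tangent to $\mathcal M_i$ form a proper analytic subset, which is $\nu_i$-null. Every other point of $\mathcal M_i$ has a compact neighborhood in $\mathcal M_i$ whose secants stay at a positive angle from the line $\R v$. Finitely many such neighborhoods have a union of $\nu$-mass at least $\pi-\delta$. Let $\mathcal U_j$ be the set of points within $\varrho_j=r_j\log(1/r_j)$ of this union. By the angle condition, for large $j$ every line parallel to $v_j$ meets $\mathcal U_j$ in a set of length at most $K_1\varrho_j$, with $K_1$ independent of $j$.

Put $Y=\xi v_j+W+r_jZ$, and consider the event $\{Y-\xi v_j\in\mathcal U_j\}$. Under the joint law of $(\xi,Y)$ it has probability at least $\pi-\delta-o(1)$. Under the product of the marginals it has probability at most $K_1\varrho_j$. Data processing gives
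\[
I_{r_j}(v_j)\ge(\pi-\delta-o(1))\log\frac1{K_1\varrho_j}-\log2 .
\]
Hence $\kappa\ge\pi-\delta$, and $\delta$ was arbitrary.

\textit{Part 2):} Assume $\pi<1$, let $v$ attain $\pi$, and put $\nu_\parallel=\sum_{i:v\in\mathcal V_i}\nu_i$. Each $\mathcal M_i$ in this sum is locally the product of a submanifold of $v^\perp$ and a segment along $v$. So there is a probability measure $\mu_0$ on $v^\perp$ such that $\mu=\mu_0\otimes\mathcal N(0,1)$ dominates every translate of $\nu_\parallel$ along $v$.

Label each $w_k$ by the piece from which it is drawn. With probability $(1-\pi)^T$, all of them come from $\nu_\parallel$. Under $\theta^{[sv]}$, restrict the joint law of the seeds and of $\mathbf a$ to this event, where $\mathbf a$ is given by \eqref{eq:res} with $\sigma=0$. By induction on $k$, this measure is dominated by the product of the law of the seeds and $\mu^{\otimes T}$, which does not depend on $s$.

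The sets $\{\hat g=g(\theta^{[sv]})\}$, $|s|\le\bar\rho$, are disjoint. So all but countably many of them are null for the dominating measure. For every such $s$, the rule fails with probability at least $(1-\pi)^T$.\End

\subsection*{D. Proof of Theorem~\ref{thm:rate}}
All constants below depend only on $\mathcal K$. By compactness and stability, there is a $K_1$ that bounds $\|\Tw_\theta\|$ and $\|(\Tw_\theta)^{-1}\|$ for all $T$, and such that under white noise
\[
\E|\mathbf y_\theta-\mathbf y_{\theta'}|\le K_1\sqrt T\,|\theta-\theta'|\quad\text{on }\mathcal K .
\]

\textit{Lower bound.} Let $\sigma=K_1r$, and let $K_2=\max\{1,\|F^{-1}\|\}$ for the mixing family. We may assume $\eps\le\bar\rho/(4K_2)$. Given $\eps\le|v|\le1$, apply Lemma~\ref{lem:fano} with $\eps'=K_2\eps$ to the multiple of $v$ of length $\rho=\min\{4K_2|v|,\bar\rho\}$. By \eqref{eq:scale}, its directional information is at most $16K_2^2I_r(v)$. Since $\eps\le r$, we have $\rho/\eps'\ge\max\{4,\ \bar\rho|v|/(K_2r)\}$. So $\log(\rho/\eps')$ is at least a constant times $\Lambda(|v|)$. Take the supremum over $v$.

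\textit{Upper bound.} Let $\sigma=r/K_1$ and $T=nd\ge\Gamma$. By \eqref{eq:cap}, $\Gamma\ge r^2/\eps^2$, so $r/\sqrt T\le\eps$. For a small constant $c\in(0,1]$, let $\Grid$ be a maximal $h$-separated subset of $\mathcal K$, where $h=cr/\sqrt T$. By \eqref{eq:tv}, replacing the true system by its nearest $\theta^\circ\in\Grid$ changes probabilities by at most $1/16$.

Run the tests with $c\eps$ in place of $\eps$, and return $g(\hat\theta)$ for the first accepted $\hat\theta$. By \eqref{eq:scale}, $\Gamma(c\eps,r)\le\Gamma/c^2$. If $|v(\hat\theta,\theta^\circ)|<c\eps$, then \eqref{eq:probe} and $h\le c\eps$ bound the error by $\eps$, provided $c$ is small.

By \eqref{eq:probe} and Assumption~\ref{ass:class}, $|\theta-\theta'|\le K_3\min\{|v(\theta,\theta')|,1\}$ on $\mathcal K$. Write $\beta=n_\theta+1+\beta'$ with $\beta'\ge0$. Since $\Lambda\ge1$,
\[
\omega(\theta,\theta')\le e^{-\beta'}\big(K_3r/|\theta-\theta'|\big)^{n_\theta+1}.
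\]
Sum over dyadic shells of the $h$-separated set $\Grid$. Both sums in Proposition~\ref{pro:test} are then $O(e^{-\beta'}T^{(n_\theta+1)/2})$. They are at most $1/16$ for $\beta'=K_4\log(eT)$.

With $\eta=1/16$, the total failure probability is at most $1/4$ whenever \eqref{eq:n} holds. For small $r$, that condition follows from
\[
T\ge K_5\,\Gamma\big[\log T+\log\log\log(1/r)\big].
\]
This is met by a multiple $T$ of $d$ within the stated bound, once $K$ is large enough.\End

\end{document}
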